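# Ex Post Fairness in Repeated Ranking: A Threshold of ln 2 under Bounded Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh, Kempe, and Joachims call a random ranking $\phi$-fair if every agent reaches the top $k$, for every $k$, with at least $\phi$ times the posterior probability $q$ that its merit belongs there. We ask how much of this guarantee can be delivered with certainty when the same agents are ranked repeatedly under a fixed, known posterior. We require any $T$ consecutive rounds to give the agent at least $\lfloor \phi q(T-C)\rfloor$ appearances in the top $k$. The delay $C$ must not depend on the posterior or on the number of agents.

We show that this is possible for every posterior if $\phi<\ln 2$, and impossible even for i.i.d. merits if $\phi>\ln 2$. Below the threshold, for nonnegative merits and position weights, we determine the cost to the principal. As the permitted delay grows, the worst-case fraction of the optimal $\phi$-fair utility that can be retained tends to exactly $(1-\phi/\ln 2)/(1-\phi)$. Above the threshold, agents must tolerate a larger shortfall, and we show that $\Theta(\log\frac1{1-\phi})$ appearances are necessary and sufficient as $\phi\to1$. Our results also answer two questions of Adams and Segal-Halevi on repeated assignment.

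## 1 Introduction

A principal who ranks products or applicants is rarely certain of their merits. Singh, Kempe, and Joachims (2021) turn this uncertainty into an entitlement. If agent $x$ is among the $k$ best with posterior probability $q_{x,k}$, then a $\phi$-fair ranking must place $x$ in the top $k$ with probability at least $\phi q_{x,k}$. They show that $\phi=1$ is always feasible, and they compute the principal's best $\phi$-fair policy by a linear program (LP).

This guarantee holds *ex ante*, before the ranking is drawn. Singh et al. suggest that randomization is easier to accept when the ranking is repeated, because the realized frequencies then become fair *ex post* as well. However, an agent may have to wait a long time for the frequencies to even out. Under independent draws, a seller who is entitled to the first page once a week will sometimes be absent from it for a month. A guarantee on which the seller can rely would read as follows.

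**Axiom 1.** *If an agent is owed a top-$k$ position in a fraction $\rho$ of the rounds, then any $T$ consecutive rounds should give it at least $\lfloor\rho T\rfloor$ such positions.*

For identical agents and a single cutoff $k$, taking turns satisfies the axiom at $\phi=1$. A ranking, however, must serve all cutoffs at once. Every appearance in the top 10 is also an appearance in the top 11, and the two sets of appearances cannot both be evenly spaced. Our main point is that the cost of this conflict is a factor of exactly $\ln 2$ in the fairness parameter. Once a bounded delay is allowed, no posterior forces a larger loss.

### 1.1 Our Contributions

Throughout, the posterior is known and is the same in every round. In Section 3, we define ex post fairness with two tolerances: a *deficit* $d$, counted in appearances, and a *delay* $C$, counted in rounds. Axiom 1 is the case $d=1$, $C=0$.

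In Section 4, we study $d=1$. For every $\phi<\ln2$, there is a delay depending only on $\phi$ with which every posterior admits a fair schedule (Theorem 4.6). For $\phi>\ln2$ and $n$ agents with i.i.d. merits, even a delay of $o(n)$ is insufficient (Theorem 4.2).

The same factor governs the whole trade-off with utility, assuming nonnegative expected merits and position weights. With a large enough constant delay, ex post fairness at level $\phi<\ln 2$ can be achieved with nearly the LP utility at level $\phi/\ln2$. An example with reciprocal-rank weights shows that this is optimal (Theorem 4.7). At $\phi=1/2$, for instance, the principal can be sure of about 56% of the ex ante optimum, and of no more.

In Section 5, we allow larger deficits. Every posterior admits a single schedule that has no delay and has deficit $2\log_2\frac1{1-\phi}+7$ for all $\phi<1$ simultaneously. The logarithmic order is necessary for every constant delay.

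The delay in Section 4 is a very large constant. Without any delay, we show only that the threshold for $d=1$ lies between $1/4$ and $\ln2$.

## 2 Related Work

The framework of Singh et al. (2021) has been extended to matching (Devic et al., 2023) and connected to stability and multigroup fairness (Devic et al., 2024). These guarantees concern probabilities. Gorantla et al. (2023) add group constraints that hold for every realized ranking, while individual fairness remains ex ante. Another line of work amortizes exposure over a sequence of rankings (Biega et al., 2018; Morik et al., 2020). Kletti et al. (2022) deliver a given mixture of rankings deterministically using balanced words. Their error bound, like the one obtained from the chairman assignment theorem (Tijdeman, 1980), grows with the number of rankings in the mixture. Our bounds for $\phi<1$ are independent of the instance.

The closest work is that of Adams and Segal-Halevi (2026), whose setting corresponds to $q_{x,k}=k/n$. They show that every agent can be given one of the top $\lceil n/t\rceil$ positions within the *first* $t$ rounds, for all $t\le n$. They observe that this fails for arbitrary windows of $t$ rounds, and ask for a weaker condition that can be met. Corollary 4.4 shows that $\lceil n/(t\ln2)\rceil$ works and that the constant is optimal. They also ask whether their $c$-balance condition can be met with constant $c$, and report a preliminary upper bound of $O(\log n)$. Corollary 5.5 shows that $\Omega(\log n)$ is necessary.

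For the single cutoff $k=1$, bounding waiting times is the pinwheel problem (Holte et al., 1989). Its density threshold is $5/6$ (Kawamura, 2024), and tends to 1 when all periods are large (Gąsieniec et al., 2017). With nested cutoffs, the loss persists however large the periods are.

The constant $\ln2$ comes from the theorem of de Bruijn and Erdős (1949) on inserting points into a circle; see Clément and Steinerberger (2025) and Korsky (2026) for recent progress on their questions. Section 4.1 adapts their counting argument and uses their extremal sequence. The main new step is Proposition 4.5, which lets agents with arbitrary entitlements follow such sequences while sharing the same positions. Its random choice of scales is in the spirit of the shifting technique of Hochbaum and Maass (1985). Entropy, which we use in Theorem 4.7, is a standard potential for interval splitting (Slud, 1978).

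The construction in Section 5 combines Euler splitting (Gabow, 1976) with the classical pairing argument for two permutations (see Bansal and Nikolov, 2026, Section 2.3). The lower bound uses the Riesz product from Halász's (1981) proof of Schmidt's (1972) discrepancy theorem. That theorem alone does not suffice, because a large discrepancy could be a surplus, which harms no agent. We obtain a shortfall by averaging over the agents. Korsky (2026) similarly uses a zero-mean identity to obtain one-sided bounds, of square-root-logarithmic order, on the circle.

## 3 Repeated Ranking with Uncertain Merits

### 3.1 Ranking Distributions and Ex Ante Fairness

There are $n$ agents, whose merits $(v_x)_x$ follow a posterior $\Gamma$ under which ties have probability zero. Let $q_{x,k}$ be the probability that $v_x$ is among the $k$ largest merits. If the merits are exchangeable, for example i.i.d., then $q_{x,k}=k/n$.

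For a distribution $\pi$ over rankings, let $z_{x,k}$ be the probability that $\pi$ places $x$ in the top $k$. Then $z_{x,k}$ is nondecreasing in $k$, and $\sum_x z_{x,k}=k$. Following Singh et al., $\pi$ is *$\phi$-fair* if $z_{x,k}\ge\phi q_{x,k}$ for all $x,k$. Thompson sampling, which sorts a sample from $\Gamma$, has $z=q$.

### 3.2 Schedules and Ex Post Fairness

A *schedule* is a sequence $\sigma_1,\sigma_2,\dots$ of rankings, and a *window* $I$ is a finite set of consecutive rounds. We write $[t]=\{1,\dots,t\}$. Let $N_{x,k}(I)$ be the number of rounds of $I$ in which $x$ is in the top $k$.

**Definition 3.1 (Ex Post Fair Schedule).** Let $\phi\in(0,1]$, $d>0$, and $C\ge0$. A schedule is *$(\phi,d,C)$-fair* if, for all agents $x$, cutoffs $k$, and windows $I$,
$$N_{x,k}(I)>\phi\, q_{x,k}\,(|I|-C)-d .$$

For $d=1$, the condition is equivalent to $N_{x,k}(I)\ge\lfloor\phi q_{x,k}(|I|-C)\rfloor$.

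Given a horizon $T$, cut the real interval $[0,T+1]$ at each round $t\le T$ in which $x$ is in the top $k$. We call the pieces the *$k$-gaps* of $x$. A gap of length $g$ contains $g-1$ consecutive rounds without an appearance. Hence, in a $(\phi,1,C)$-fair schedule, if $q_{x,k}>0$, then every $k$-gap of $x$ has length at most
$$\frac1{\phi q_{x,k}}+C+1. \tag{1}$$

### 3.3 The Principal's Utility

All statements about utility assume finite expected merits $\bar v_x\ge0$ and position weights $w_1\ge\dots\ge w_n\ge w_{n+1}=0$. A ranking $\sigma$ has utility $\sum_k w_k\bar v_{\sigma(k)}$, where $\sigma(k)$ is the agent in position $k$. Thus
$$U(\pi)=\sum_x\sum_k\bar v_x\,(w_k-w_{k+1})\,z_{x,k}. \tag{2}$$
The utility of a schedule is the lower limit of its average utility over the first $T$ rounds.

Let $U^*(\phi)$ be the largest utility of a $\phi$-fair distribution, which is the value of the LP of Singh et al. The next lemma is an instance of their mixing argument.

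**Lemma 3.2.** *If $0\le\psi\le\psi'\le1$ and $\psi<1$, then $U^*(\psi')\ge\frac{1-\psi'}{1-\psi}\,U^*(\psi)$.*

*Proof.* Use an optimal $\psi$-fair distribution with probability $\lambda=\frac{1-\psi'}{1-\psi}$, and Thompson sampling otherwise. The mixture is fair at level $\lambda\psi+1-\lambda=\psi'$, and Thompson sampling has nonnegative utility. ∎

### 3.4 Discussion

The two tolerances affect different agents. A delay forgives at most $Cq_{x,k}$ appearances, which is negligible for small entitlements. A deficit permits an absence of about $d/(\phi q_{x,k})$ rounds, which is most serious for small entitlements. The case $d=1$ with a constant delay therefore protects the agents who are shown least often.

We use two classical facts. First, a network flow with integer supplies and demands can be made integral by rounding each arc up or down. Second, the edges of a bipartite multigraph of maximum degree at most $B$ can be partitioned into $B$ matchings (König's theorem).

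## 4 Fairness up to One Appearance

### 4.1 Exchangeable Merits

We begin with a constraint that every schedule obeys during its first $n$ rounds.

**Lemma 4.1.** *Fix the horizon $T=n$, and let $W_k$ be the length of the longest $k$-gap of any agent. If $2k\le n$, then*
$$W_k+W_{k+1}+\dots+W_{2k}\ge n+1 .$$

*Proof.* Together, the agents have $(k+1)n$ many $k$-gaps, of total length $n(n+1)$. Raising the cutoff from $k$ to $k+i$ adds exactly $in$ cuts. Every $k$-gap longer than $W_{k+i}$ must receive one of them, so there are at most $in$ such gaps.

Sort the $k$-gaps by decreasing length and divide them into groups $0,\dots,k$ of $n$ gaps each. Every gap in group $i$ has length at most $W_{k+i}$. Summing over the groups proves the claim. ∎

**Theorem 4.2.** *If $n$ agents with exchangeable merits admit a $(\phi,1,C)$-fair schedule, then*
$$\phi\le\ln2+3\sqrt{(C+1)/n}.$$

*Proof.* Let $\delta=\sqrt{(C+1)/n}$. We may assume $\delta\le1/8$, since otherwise the bound exceeds 1. Then $n\ge64$, and $k=\lceil1/\delta\rceil\le\sqrt n+1$ satisfies $2k\le n$. Since $\sum_{l=k}^{2k}1/l\le\ln2+1/k$, Lemma 4.1 and (1) give
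$$n\le\frac n\phi\Big(\ln2+\frac1k\Big)+(k+1)(C+1).$$
Multiplying by $\phi/n$ gives $\phi\le\ln2+1/k+(k+1)\delta^2\le\ln2+3\delta$. ∎

Our constructions use the points $y_i=\{\log_2(2i-1)\}$ of the circle $\mathbb R/\mathbb Z$, where braces denote the fractional part.

**Lemma 4.3 (de Bruijn and Erdős).** *The points $y_1,\dots,y_m$ cut the circle into arcs of length at most $1/(m\ln2)$.*

*Proof.* The integers $m,\dots,2m-1$ have distinct odd parts, which must be $1,3,\dots,2m-1$. Hence the points are $\log_2l$ modulo 1, for $m\le l<2m$. The arcs have lengths $\log_2(1+1/l)\le1/(m\ln2)$. ∎

**Corollary 4.4.** *The smallest $\beta$ with the following property is $1/\ln2$: for every $n$, there is a schedule in which, for all $t\le n$, every agent reaches the top $\lceil\beta n/t\rceil$ in every window of $t$ rounds. The lower bound holds even for sequences of only $n$ rankings.*

*Proof.* Identify the agents with the residues modulo $n$. In round $\tau$, offer position $i$ to agent $\tau-\lfloor ny_i\rfloor$. Each agent takes its best offer, and agents without an offer fill the vacant positions. In a window of $t$ rounds, an agent is offered position $i$ whenever $y_i$ lies in a certain half-open arc of length $t/n$. Let $k=\lceil n/(t\ln2)\rceil$. If $k\le n$, this arc contains one of $y_1,\dots,y_k$ by Lemma 4.3. If $k>n$, there is nothing to prove.

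Conversely, the property implies $W_l\le\lceil\beta n/l\rceil$ for $\beta\le l\le n$. For large $n$, Lemma 4.1 with $k=\lfloor\sqrt n\rfloor$ gives $n\le\beta n(\ln2+1/k)+k+1$. Letting $n\to\infty$ gives $\beta\ge1/\ln2$. ∎

### 4.2 Arbitrary Posteriors

The cyclic construction relies on all agents having the same entitlements. In general, the entitlements differ between agents and range over arbitrarily many orders of magnitude. We now show that every ranking distribution can nevertheless be turned into a schedule with essentially the same loss.

**Proposition 4.5.** *For every $\epsilon\in(0,1/3)$, there is a constant $C=2^{O(1/\epsilon)}$ with the following property. For every $n$ and every ranking distribution, with top-$k$ probabilities $z_{x,k}$, there is a periodic schedule such that for all $x$ and $k$:*

1. *$N_{x,k}(I)\ge\lfloor(1-3\epsilon)\ln2\cdot z_{x,k}\,(|I|-C)\rfloor$ for every window $I$. If $z_{x,k}\le1/C$, the same holds with $|I|$ in place of $|I|-C$.*
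2. *Agent $x$ is in the top $k$ in at least a $(1-2\epsilon)z_{x,k}$ fraction of the rounds.*

Each agent will request appearances along several periodic *tracks*. Each track handles a bounded range of entitlements, so its requests can be moved by a fixed fraction of its period without much harm. Using several tracks wastes capacity where their ranges meet, so we place these boundaries at random. Random shifts then spread the demand evenly over time, and a flow assigns the requests to positions.

*Proof.* Set
$$h=\lceil6/\epsilon\rceil,\quad H=2^h,\quad M=H^2,\quad J=16h,\quad B=2^J/M,\quad C=2^{J+1}.$$
Note that $B\ge H$ and $14/H\le6/h\le\epsilon$. Let $u_{x,k}=(1-2\epsilon)z_{x,k}$. Choose an integer $J'\ge J$ such that $2^{J'}u_{x,k}\ge H$ whenever $u_{x,k}>0$.

Identify round $t$ with the interval $[t-1,t)$. For $J\le j\le J'$, the *cells of level $j$* are the intervals $[i2^j/M,(i+1)2^j/M)$ for integers $i\ge0$. The *phase* of such a cell is $i\bmod M$. We call the cells of level $J$ *blocks*. A block has $B$ rounds, and every cell is a union of blocks.

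**Step 1: The requests.** Each agent $x$ draws $r_x\in\{0,\dots,h-1\}$ and $s_x\in\{0,\dots,M-1\}$ uniformly, and all draws are independent. If $u_{x,k}>0$, let $j_{x,k}$ be the least integer $j\equiv r_x\pmod h$ with $2^ju_{x,k}\ge1$. Then
$$1\le2^{j_{x,k}}u_{x,k}<H, \tag{3}$$
and in particular $j_{x,k}<J'$. Call the pair $(x,k)$ *frequent* if $j_{x,k}<J$, and *rare* otherwise. Pairs with $u_{x,k}=0$ are neither, and both claims are trivial for them.

A track of $x$ is given by a level $j$, points $p_1,p_2,\dots$ of the circle, and integers $0\le m(1)\le\dots\le m(n)$. For each $i\le m(n)$ and each integer $\ell\ge0$, it issues one *request*, with target time
$$2^j\big(\ell+\{p_i+s_x/M\}\big).$$
The request's *cell* is the cell of level $j$ containing this time. Its *rank* is the least $k$ with $m(k)\ge i$. The track thus issues $m(k)$ requests of rank at most $k$ in each period of $2^j$ rounds. Agent $x$ has the following tracks.

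- One *sparse* track for each $j\in[J,J']$ with $j\equiv r_x\pmod h$. It has $p_i=y_i$. Its counts are $m(k)=\min(H,\lceil2^ju_{x,k}\rceil)$ if $2^ju_{x,k}\ge1$, and $m(k)=0$ otherwise.
- One *regular* track, of level $J$. It has $p_i=i/M$. Its counts are $m(k)=\lceil2^Ju_{x,k}\rceil$ if $(x,k)$ is frequent, and $m(k)=0$ otherwise.

The counts are nondecreasing because $u_{x,k}$ is nondecreasing in $k$. A sparse track has at most $H\le B$ requests in any cell. The regular track has $\lfloor m(k)/M\rfloor$ or $\lceil m(k)/M\rceil$ requests of rank at most $k$ in each block, and this is also at most $B$.

Spread each request uniformly over the rounds of its cell. Let $L_k(t)$ be the total mass that requests of rank at most $k$ place on round $t$. We show that, with positive probability,
$$L_k(t)\le k\quad\text{for all }k\text{ and }t. \tag{4}$$

**Step 2: The expected load.** Given $r_x$, the shift $s_x$ makes the phase of each request of $x$ uniform. The conditional expected contribution of $x$ to $L_k(t)$ is therefore the sum of $2^{-j}m(k)$ over its tracks. This sum is zero if $u_{x,k}=0$.

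Otherwise, write $u=u_{x,k}$ and $j^*=j_{x,k}$. The track *responsible* for $(x,k)$ is the regular track if the pair is frequent, and the sparse track of level $j^*$ if it is rare. In both cases, it contributes at most $u+2^{-j^*}$. Every other track with $m(k)>0$ is sparse and has level $j^*+lh$ for some $l\ge1$. Together, these contribute at most
$$\sum_{l\ge1}H2^{-j^*-lh}\le2\cdot2^{-j^*}.$$

As $r_x$ varies, $j^*$ is uniform on $h$ consecutive integers, each satisfying $2^{-j^*}\le u$. Hence $\mathbb E[2^{-j^*}]\le2u/h$, and the expected contribution of $x$ is at most $(1+6/h)u$. Summing over the agents,
$$\mathbb E[L_k(t)]\le(1+\epsilon)(1-2\epsilon)k\le(1-\epsilon)k. \tag{5}$$

**Step 3: Concentration.** Fix a cell of level $j$ and phase $c$. Let $Y_{j,c,k}$ be the number of requests of rank at most $k$ that have this cell. By periodicity, the number is the same for all cells of this level and phase. If $c_j(t)$ is the phase of the level-$j$ cell containing round $t$, then
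$$L_k(t)=\sum_{j=J}^{J'}M2^{-j}\,Y_{j,c_j(t),k}.$$
So we need to control only $M$ variables for each level and cutoff, however long the schedule is.

The agents contribute independently to $Y_{j,c,k}$. Agent $x$ contributes zero unless $2^ju_{x,k}\ge1$, and at most $2^jk$ agents satisfy this condition.

A sparse track contributes between $0$ and $H$. The regular track matters only when $j=J$. If $2^Ju_{x,k}\ge H$, then by (3) the pair is frequent for every value of $r_x$, so the regular track contributes one of two fixed consecutive integers. If $2^Ju_{x,k}<H$, then its count satisfies $m(k)\le M$, so it contributes $0$ or $1$. Each agent's contribution therefore lies in a fixed interval of length $H+1\le2H$.

Hoeffding's inequality now gives
$$\mathbb P\Big[Y_{j,c,k}>\mathbb E[Y_{j,c,k}]+2H(2^jk)^{3/4}\Big]\le e^{-2\sqrt{2^jk}}\le\frac2{(2^jk)^2}.$$
These bounds sum, over all $c$, $j\ge J$, and $k\ge1$, to less than $5M4^{-J}<1$. Fix an outcome in which none of the events occurs. Using (5) and $\sum_{j\ge J}2^{-j/4}\le7H^{-4}$, we get
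$$L_k(t)\le(1-\epsilon)k+2HMk^{3/4}\sum_{j\ge J}2^{-j/4}\le(1-\epsilon)k+\frac{14k}H\le k .$$
This proves (4).

**Step 4: From requests to rankings.** The requests repeat with period $2^{J'}$, so we schedule one period and repeat it. We want to assign each request to a pair (block, position), with the block inside the request's cell and the position at most its rank. Each pair may be used at most $B$ times.

A fractional assignment exists. Divide each request equally among the blocks of its cell. By (4), each block receives mass at most $Bk$ from requests of rank at most $k$. We can therefore fill its positions $1,2,\dots$ in order of increasing rank. By flow integrality, an integral assignment exists as well.

Within one block, the assignment is a bipartite multigraph between agents and positions. At each agent with more than $B$ edges, keep only the $B$ edges with the best positions. All degrees are now at most $B$. By König's theorem, the edges split into $B$ matchings. Extend each matching to a ranking, and use these rankings in the $B$ rounds of the block.

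If $a$ requests of $x$ of rank at most $k$ were assigned to the block, then $x$ is in the top $k$ in at least $\min(a,B)$ of its rounds. A single track sends at most $B$ requests to any block. Consequently:

> $(*)$ For each track of $x$, the count $N_{x,k}(I)$ is at least the number of that track's requests of rank at most $k$ whose cells lie inside $I$.

**Step 5: The guarantees.** Fix a pair with $u=u_{x,k}>0$, and apply $(*)$ to its responsible track. If this track has level $j$, it issues $\lceil2^ju\rceil$ requests of rank at most $k$ in each period of $2^j$ rounds; for a rare pair, this uses (3). This proves Claim 2.

Suppose that the pair is frequent. A window $I$ contains at least $|I|/2^J-2$ full periods of the regular track. Hence $N_{x,k}(I)\ge u(|I|-C)$. This implies the bound in Claim 1 when $|I|\ge C$, and that bound is trivial when $|I|<C$.

Suppose that the pair is rare, as it always is when $z_{x,k}\le1/C$. Let $g=1/(u\ln2)$. By Lemma 4.3, every half-open time interval of length $g$ contains the target time of a request of rank at most $k$. By (3), the track's cells have length $2^j/M<1/(Hu)\le\epsilon g/2$.

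Let $|I|\ge i(1+\epsilon)g$ for an integer $i\ge1$. Removing length $\epsilon g/2$ from each end of $I$ leaves length at least $ig$. The remainder contains $i$ target times, and their cells lie inside $I$. Thus
$$N_{x,k}(I)\ge\Big\lfloor\frac{|I|}{(1+\epsilon)g}\Big\rfloor\ge\big\lfloor(1-3\epsilon)\ln2\cdot z_{x,k}\,|I|\big\rfloor ,$$
where we used $(1-2\epsilon)/(1+\epsilon)\ge1-3\epsilon$. This completes the proof of Claim 1. ∎

### 4.3 Trading Off Utility and Ex Post Fairness

Proposition 4.5 suggests a simple policy: solve the LP at a level slightly above $\phi/\ln2$, and convert the solution into a schedule.

**Theorem 4.6.** *For every $\phi\in(0,\ln2)$ and $\delta\in(0,1)$, there is a delay $C=C(\phi,\delta)$ such that every posterior, on any number of agents, admits a $(\phi,1,C)$-fair schedule. Under the assumptions of Section 3.3, the schedule can be chosen to have utility at least*
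$$(1-\delta)\,U^*\!\Big(\frac\phi{\ln2}\Big)\ \ge\ (1-\delta)\,\frac{1-\phi/\ln2}{1-\phi}\,U^*(\phi).$$

*Proof.* Let $\psi=\phi/\ln2<1$. Choose $\epsilon$ so small that $\psi'=\psi/(1-3\epsilon)$ is at most 1 and $(1-2\epsilon)\frac{1-\psi'}{1-\psi}\ge1-\delta$.

Apply Proposition 4.5 to any $\psi'$-fair distribution. Since $(1-3\epsilon)\ln2\cdot z_{x,k}\ge\phi q_{x,k}$, the schedule is $(\phi,1,C)$-fair. If the distribution is optimal, then Claim 2 and (2) show that the schedule has utility at least $(1-2\epsilon)U^*(\psi')$. Both inequalities now follow from Lemma 3.2. ∎

Theorem 4.2 shows that the factor $\ln2$ is needed when the agents' entitlements use up all positions. One might hope that it can be avoided for small $\phi$, when the principal has positions to spare. The next theorem rules this out. Its instance uses high-risk, high-reward agents of the kind discussed by Singh et al.

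**Theorem 4.7.** *For every $\phi\in(0,\ln2)$, $C\ge0$, and $\delta>0$, there is an instance with nonnegative merits and weights $w_k=1/k$ in which every $(\phi,1,C)$-fair schedule has utility at most*
$$\Big(\frac{1-\phi/\ln2}{1-\phi}+\delta\Big)\,U^*(\phi).$$

*Proof.* There are $m\ge2$ *safe* agents and $m$ *risky* agents. Safe merits are independent and uniform on $[1,3]$. Risky merits are drawn independently and uniformly from $[0,1]$; then, with probability $1/m$, all of them are increased by $m^2$. The expected merits are $2$ and $m+\frac12$, respectively. Below, constants hidden by $O(\cdot)$ depend only on $\phi$ and $C$.

Ranking the risky agents first gives $U^*(0)\ge m\ln m$. By Lemma 3.2,
$$U^*(\phi)\ge(1-\phi)\,m\ln m. \tag{6}$$

Now fix a $(\phi,1,C)$-fair schedule and a horizon $T\ge m$. Let $\phi'=\phi(1-1/m)$. For $k\le m$, each safe agent has $q_{x,k}\ge(1-1/m)k/m$. By (1), its $k$-gaps have length at most
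$$G_k=\frac m{\phi'k}+C+1 .$$
Let $a_k$ be the fraction of the first $T$ rounds in which position $k$ holds a safe agent. Let $S=\sum_ka_k/k$ be the average weight given to the safe agents. We bound $S$ from below.

Define $\Phi_k=\sum g\log_2g$, summed over the lengths $g$ of the $k$-gaps of all safe agents. These lengths add up to $m(T+1)$. There are at most $T+m$ many $1$-gaps, so their mean length is at least $m/2$. Convexity and the bound $G_m$ give, respectively,
$$\Phi_1\ge m(T+1)\log_2(m/2),\qquad\Phi_m\le m(T+1)\log_2G_m .$$

Cutting a piece of length $g$ in two lowers the potential by $g$ times the binary entropy of the split, which is at most $g$. Raising the cutoff from $k-1$ to $k$ makes $Ta_k$ cuts, each in a piece of length at most $G_{k-1}$. Therefore $\Phi_1-\Phi_m\le T\sum_{k=2}^ma_kG_{k-1}$. Since $G_m=O(1)$, this gives
$$\log_2m-O(1)\ \le\ \frac1m\sum_{k=2}^ma_kG_{k-1}\ \le\ \frac1{\phi'}\sum_{k=2}^m\frac{a_k}{k-1}+C+1\ \le\ \frac{S+1}{\phi'}+C+1 .$$
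Hence $S\ge(\phi/\ln2)\ln m-O(1)$.

The total position weight is $\Lambda=\sum_{k\le2m}1/k=\ln m+O(1)$. The average utility over the first $T$ rounds is thus
$$\big(m+\tfrac12\big)(\Lambda-S)+2S\ \le\ (1-\phi/\ln2)\,m\ln m+O(m).$$
This holds for all $T\ge m$. Comparing with (6) and taking $m$ large proves the theorem. ∎

## 5 Fairness up to Several Appearances

To pass $\ln2$ with a constant delay, the principal must be allowed a deficit larger than one. We now determine how quickly the deficit must grow as $\phi\to1$.

### 5.1 A Schedule without Delay

A window is *dyadic* if it has the form $\{i2^j+1,\dots,(i+1)2^j\}$ for integers $i,j\ge0$.

**Lemma 5.1.** *For every ranking distribution, there is a schedule with $N_{x,k}(Q)\ge\lfloor z_{x,k}|Q|\rfloor$ for all $x$, $k$, and dyadic windows $Q$.*

*Proof.* Call a $T$-regular bipartite multigraph between agents and positions *good* if every agent $x$ has at least $\lfloor Tz_{x,k}\rfloor$ edges to the top $k$, for all $k$.

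A good multigraph exists for every $T$. Create a node $(x,k)$ for each pair, and supply $T$ units at $(x,n)$. Send $Tz_{x,k}$ units from $(x,k+1)$ to $(x,k)$. Send $T(z_{x,k}-z_{x,k-1})$ units from $(x,k)$ to position $k$, where $z_{x,0}=0$. Each position receives $T$ units. After rounding this flow, the arcs into the positions give the edge multiplicities.

Next, a good $2T$-regular multigraph splits into two good $T$-regular ones. At each agent, sort the edges by position and pair them consecutively. At each position, pair the edges arbitrarily. The union of the two pairings consists of even cycles, so the edges can be colored with two colors such that partners always differ. Both color classes are $T$-regular. Each contains at least $\lfloor\lfloor2Tz_{x,k}\rfloor/2\rfloor=\lfloor Tz_{x,k}\rfloor$ edges from $x$ to the top $k$.

Splitting repeatedly gives a sequence of $2^a$ rankings with the required property, for every $a$. There are finitely many such sequences of each length, and the first half of one is another. By compactness, an infinite schedule exists. ∎

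**Theorem 5.2.** *Every posterior admits a schedule such that, for all $x$, $k$, and windows $I$,*
$$N_{x,k}(I)>q_{x,k}|I|-2\log_2\max(1,q_{x,k}|I|)-6. \tag{7}$$
*This schedule is $\big(\phi,\ 2\log_2\frac1{1-\phi}+7,\ 0\big)$-fair for every $\phi\in(0,1)$. It is also $(\frac14,1,0)$-fair.*

*Proof.* Apply Lemma 5.1 to Thompson sampling. Fix a pair with $q=q_{x,k}>0$, and let $y=q|I|$.

Partition $I$ into maximal dyadic windows. There are at most two of each length, and one of length $2^j$ falls short of $2^jq$ by at most $\min(1,2^jq)$. The terms $2^jq$ that are below 1 sum to less than 2. At most $1+\log_2\max(1,y)$ values of $j$ satisfy $1\le2^jq\le y$. This proves (7).

For $y\ge1$, apply the inequality $2\log_2s\le s+1$ to $s=(1-\phi)y$. It gives
$$2\log_2y\le(1-\phi)y+2\log_2\tfrac1{1-\phi}+1 .$$
Together with (7), this proves the second claim. For $y<1$, that claim is immediate.

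Finally, let $j\ge0$ be the least integer with $2^jq\ge1$, so that $2^j<2/q$. If $y\ge4i$ for an integer $i\ge1$, then $I$ contains at least $2i-1\ge i$ dyadic windows of length $2^j$. Each of them contains an appearance. ∎

### 5.2 A Matching Lower Bound

We show that every schedule leaves some agent short of an equal share at some time. We use the convention $N_{x,k}([t])=0$ if $k=0$ or $t=0$.

**Lemma 5.3.** *For every schedule on $n$ agents and every integer $1\le K\le n$, there are an agent $x$ and integers $0\le t\le n$ and $0\le k\le K$ such that*
$$N_{x,k}([t])\le\frac{tk}n-\frac{\log_2K}{640}+2 .$$

*Proof.* Let $P_x$ be the set of points $(t/n,p/K)$ such that $x$ holds position $p\le K$ in round $t\le n$. For $(\xi,\eta)\in[0,1]^2$, define
$$\Delta_x(\xi,\eta)=\big|P_x\cap([0,\xi]\times[0,\eta])\big|-K\xi\eta .$$
Averaged over the agents, $|P_x|$ equals $K$, and $\Delta_x(\xi,\eta)$ equals $\lfloor\xi n\rfloor\lfloor\eta K\rfloor/n-K\xi\eta\le0$. For each $x$, we construct a probability density that favors the points where $\Delta_x$ is negative.

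A *dyadic rectangle* is a product of two intervals of the form $[l2^{-i},(l+1)2^{-i})\subseteq[0,1]$. For such a rectangle $R$, let $\chi_R$ equal $1$ on its lower left and upper right quarters, $-1$ on its other quarters, and $0$ elsewhere. Call $R$ *empty* if its interior contains no point of $P_x$. On the interior of an empty rectangle, each point's contribution to the counting term is constant in at least one coordinate, so it is orthogonal to $\chi_R$. Writing $|R|$ for the area, we get
$$\int\Delta_x\chi_R=-K\int\xi\eta\,\chi_R=-\frac{K|R|^2}{16}\qquad\text{for empty }R. \tag{8}$$

Choose the integer $a$ for which $\theta=K2^{-a}$ lies in $(1/4,1/2]$. For $0\le i\le a$, let $f_i$ be the sum of $\chi_R$ over the empty dyadic rectangles of width $2^{-i}$ and height $2^{i-a}$. There are at least $2^a-|P_x|$ of them, so
$$\int\Delta_xf_i\le-\frac\theta{16}\Big(1-\frac{|P_x|}{2^a}\Big). \tag{9}$$

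Consider a product $f_{i_1}\cdots f_{i_s}$ with $i_1<\dots<i_s$. On each dyadic rectangle $R$ of width $2^{-i_s}$ and height $2^{i_1-a}$, only $f_{i_s}$ can change sign horizontally, and only $f_{i_1}$ can change sign vertically. The product therefore equals $0$ or $\pm\chi_R$ there, and in the latter case $R$ is empty. Hence the product has integral zero. Summing (8) over at most $1/|R|$ rectangles gives
$$\Big|\int\Delta_xf_{i_1}\cdots f_{i_s}\Big|\le\frac\theta{16}\,2^{-(i_s-i_1)}. \tag{10}$$

Let $\gamma=1/5$ and $\Psi_x=\prod_{i=0}^a(1+\gamma f_i)$. This function is nonnegative and has integral 1. In its expansion, the coefficients of the products with a given first index $i_1$ and last index $i_1+l$ sum to $\gamma^2(1+\gamma)^{l-1}$, for $l\ge1$. Moreover,
$$\sum_{l\ge1}\gamma^2(1+\gamma)^{l-1}2^{-l}=\frac{\gamma^2}{1-\gamma}=\frac1{20}.$$
Now expand $\int\Delta_x\Psi_x$ and average over the agents. The constant term of $\Psi_x$ contributes at most zero. By (9) and (10),
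$$\frac1n\sum_x\int\Delta_x\Psi_x\le(a+1)\frac\theta{16}\Big(-\frac{1-\theta}5+\frac1{20}\Big)=-(a+1)\frac{\theta(3-4\theta)}{320}\le-\frac{a+1}{640}.$$

So $\Delta_x(\xi,\eta)\le-(\log_2K)/640$ for some $x$, $\xi$, and $\eta$. Take $t=\lfloor\xi n\rfloor$ and $k=\lfloor\eta K\rfloor$. The counting term is $N_{x,k}([t])$, and $K\xi\eta\le(tk+n+K)/n\le tk/n+2$. ∎

**Theorem 5.4.** *If $n$ agents with exchangeable merits admit a $(\phi,d,C)$-fair schedule, then, with the convention $1/0=\infty$,*
$$d\ge\frac1{640}\log_2\min\Big(\frac1{1-\phi},\frac n{C+1}\Big)-5 .$$

*Proof.* Let $K$ be the integer part of the minimum. If $K=0$, the bound is trivial. Otherwise, for $0\le t\le n$ and $0\le k\le K$, fairness gives
$$N_{x,k}([t])>\frac{tk}n-(1-\phi)K-\frac{CK}n-d\ge\frac{tk}n-2-d .$$
By Lemma 5.3, $d>(\log_2K)/640-4$. The claim follows because $K$ is at least half the minimum. ∎

For any fixed $\phi<1$ and $C$, the minimum equals $1/(1-\phi)$ once $n$ is large. The deficit in Theorem 5.2 is therefore optimal up to a constant factor as $\phi\to1$.

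For an integer $c\ge1$, Adams and Segal-Halevi call a sequence of $n$ rankings *$c$-balanced* if, for all $1\le j\le t\le n$, the $j$-th best position of each agent in the first $t$ rounds is at most $\lfloor(j+c-1)n/t+1\rfloor$. Their Open Question 1 asks whether some constant $c$ works for all $n$. The answer is no.

**Corollary 5.5.** *A $c$-balanced sequence exists if $c\ge2\log_2n+6$, and only if $c>(\log_2n)/640-3$.*

*Proof.* For existence, use the schedule of Theorem 5.2 with $q_{x,k}=k/n$. Let $k=\lfloor(j+c-1)n/t+1\rfloor$; we may assume $k\le n$. Then $tk/n>j+c-1$, so (7) gives $N_{x,k}([t])>j-1$.

Conversely, take a $c$-balanced sequence and $1\le t,k\le n$. Let $j=\lfloor(k-1)t/n\rfloor-c+1$, which is at most $t$. Then $N_{x,k}([t])\ge j$, by balance if $j\ge1$ and trivially otherwise. Hence $N_{x,k}([t])>tk/n-c-1$, and this also holds if $t=0$ or $k=0$. Lemma 5.3 involves only the first $n$ rounds, and applying it with $K=n$ proves the bound. ∎

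## 6 Conclusions and Future Work

For a fixed posterior, repetition can turn the probabilistic guarantee of Singh et al. into one that holds in every window, with tolerances that do not grow with the number of agents when $\phi<1$. With a deficit of one appearance and a constant delay, the fairness parameter shrinks by a factor of $\ln2$ in the worst case, along the whole trade-off with utility. Each halving of $1-\phi$ beyond that point costs, asymptotically, a constant number of further appearances.

The main question we leave open is whether the delay is needed. Without it, the threshold for $d=1$ lies in $[1/4,\ln2]$. Proposition 4.5 already avoids the delay for small entitlements, and Corollary 4.4 avoids it for waiting times under exchangeable merits. We also do not know whether $\phi=\ln2$ itself is attainable for all posteriors with a constant delay. Our results concern existence, and it would be useful to have an efficient construction with a delay polynomial in $1/\epsilon$.

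A second question concerns full fairness. For $\phi=1$ and no delay, Theorem 5.4 shows that a deficit of $\Omega(\log n)$ can be necessary. Applying Tijdeman's theorem to a Birkhoff–von Neumann decomposition gives a deficit of $O(n^2)$. The bound (7) is logarithmic for windows of polynomial length, but we do not know the correct order for windows of all lengths. Finally, real posteriors change as evidence arrives, and it remains to be seen which window guarantees survive such updates.

## References

T. Adams and E. Segal-Halevi. Perpetually fair assignments via balanced sequences of permutations. arXiv:2602.21687, 2026.

N. Bansal and A. Nikolov. Discrepancy theory: An algorithmic and geometric perspective. arXiv:2608.00140, 2026.

A. J. Biega, K. P. Gummadi, and G. Weikum. Equity of attention: Amortizing individual fairness in rankings. In *SIGIR*, 2018.

N. G. de Bruijn and P. Erdős. Sequences of points on a circle. *Proc. Koninklijke Nederlandse Akademie van Wetenschappen*, 52:14–17, 1949.

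F. Clément and S. Steinerberger. Balanced stick breaking. arXiv:2511.14637, 2025.

S. Devic, D. Kempe, V. Sharan, and A. Korolova. Fairness in matching under uncertainty. In *ICML*, 2023.

S. Devic, A. Korolova, D. Kempe, and V. Sharan. Stability and multigroup fairness in ranking with uncertain predictions. In *ICML*, 2024.

H. N. Gabow. Using Euler partitions to edge color bipartite multigraphs. *International Journal of Computer and Information Sciences*, 1976.

L. Gąsieniec, R. Klasing, C. Levcopoulos, A. Lingas, J. Min, and T. Radzik. Bamboo garden trimming problem. In *SOFSEM*, 2017.

S. Gorantla, A. Mehrotra, A. Deshpande, and A. Louis. Sampling individually-fair rankings that are always group fair. arXiv:2306.11964, 2023.

G. Halász. On Roth's method in the theory of irregularities of point distributions. In *Recent Progress in Analytic Number Theory*, volume 2, pages 79–94, 1981.

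D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 1985.

R. Holte, A. Mok, L. Rosier, I. Tulchinsky, and D. Varvel. The pinwheel: A real-time scheduling problem. In *HICSS*, 1989.

A. Kawamura. Proof of the density threshold conjecture for pinwheel scheduling. In *STOC*, 2024.

T. Kletti, J.-M. Renders, and P. Loiseau. Introducing the Expohedron for efficient Pareto-optimal fairness-utility amortizations in repeated rankings. In *WSDM*, 2022.

S. Korsky. A resolution of the de Bruijn–Erdős consecutive-gap problem. arXiv:2609.07196, 2026.

M. Morik, A. Singh, J. Hong, and T. Joachims. Controlling fairness and bias in dynamic learning-to-rank. In *SIGIR*, 2020.

W. M. Schmidt. Irregularities of distribution, VII. *Acta Arithmetica*, 21:45–50, 1972.

A. Singh, D. Kempe, and T. Joachims. Fairness in ranking under uncertainty. In *NeurIPS*, 2021. arXiv:2107.06720.

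E. Slud. Entropy and maximal spacings for random partitions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1978.

R. Tijdeman. The chairman assignment problem. *Discrete Mathematics*, 1980.
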